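\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode,hyperref}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prox}{{\rm prox}}
\allowdisplaybreaks

\begin{document}
\title{Tight epoch and communication complexity of the distributed proximal algorithm with random reshuffling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Non-smooth finite-sum problems over time-varying networks can be solved by the distributed proximal gradient algorithm with random reshuffling (DPG-RR). For this algorithm, Jiang, Zeng, Sun, Chen and Xie obtained an $\mathcal O(T^{-1/2})$ rate for the averaged iterate, using $T$ epochs and of order $T^2$ communication rounds. This paper determines its worst-case performance for convex smooth losses, up to absolute constants. We prove an $\mathcal O(T^{-2/3})$ rate with $\mathcal O(T\log T)$ rounds. The rate holds for the last local iterates, needs no bound on the gradients, and allows any closed convex regularizer. The cost of accuracy $\epsilon$ thus falls from $\epsilon^{-2}$ epochs and $\epsilon^{-4}$ rounds to $\epsilon^{-3/2}$ epochs and $\epsilon^{-3/2}\log(1/\epsilon)$ rounds. We show that no choice of step-sizes and communication schedule improves either count, including the logarithm. With a fixed number of rounds per epoch, the exact rate is $T^{-1/2}$.
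\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{any} learning tasks minimize a sum of smooth losses plus a non-smooth term that imposes sparsity or constraints. When the samples are held by the agents of a network, an algorithm pays for passes over the local data and for rounds of communication. One would like to know how much of each is needed to reach a given accuracy.

Distributed proximal gradient algorithms often trade one cost for the other by repeating the consensus step. Chen and Ozdaglar \cite{CO} used a growing number of rounds per iteration in an accelerated full-gradient method, and observed that logarithmic growth is enough. Berahas et al.\ \cite{BBKW} studied this trade-off for smooth strongly convex problems. Without a regularizer, decentralized and local stochastic gradient methods are well understood. The differences between the agents' data contribute a term of order $T^{-2/3}$, even with one round per iteration \cite{KLBJS}, and this is tight for local SGD with exact averaging \cite{GYM,Patel}. Averaging is known to interact badly with proximal steps \cite{YZR}. For non-smooth losses, last-iterate rates of the projected decentralized subgradient method were recently obtained in \cite{WYDW}.

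Random reshuffling (RR) visits every sample once per epoch, in a random order. For centralized smooth convex problems, its rate after $T$ epochs is $\mathcal O(T^{-2/3})$ \cite{MKR20}, which is tight for small constant step-sizes \cite{CLY}. Larger step-sizes are treated in \cite{Liu26,CZ26}. Prox-RR \cite{MKR22} adds one proximal step per epoch. Liu and Zhou \cite{LZ} proved a last-iterate rate of $T^{-2/3}$ for it, up to logarithms, and Li \cite{Li26} gave sharp rates under strong convexity. Over networks, \cite{HLMPQ,HZP} analyze RR for smooth objectives. A recent survey is \cite{survey}.

The closest work is that of Jiang et al.\ \cite{Jiang}, who introduced DPG-RR. Its $t$th epoch consists of a local reshuffled pass, $t$ rounds of communication and one proximal step. For bounded gradients and a Lipschitz regularizer, their main theorem gives asymptotic consensus and an $\mathcal O(T^{-1/2})$ rate for the average over all agents and epochs. This leaves open whether the centralized rate can be reached over a network, and how much communication that would take.

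This paper answers both questions. Its contributions are as follows.
\begin{itemize}
\item We bound the error of DPG-RR under a general communication schedule (Theorem \ref{rate}). The rate is $\mathcal O(T^{-2/3})$ for the schedule of \cite{Jiang}, and also with $\mathcal O(\log T)$ rounds per epoch. With linearly decreasing step-sizes it holds for the last local iterates, with no logarithmic loss. Neither gradients nor subgradients need to be bounded.
\item We find the epoch and communication complexities of DPG-RR up to absolute constants, as functions of the accuracy, the problem parameters and the mixing time (Theorems \ref{upper} and \ref{lower}). One schedule attains both. The lower bounds allow step-sizes and numbers of rounds that vary with the epoch and are tuned to the problem, and any weighted average as output.
\item We show that inexact consensus followed by a proximal step produces an error term of order $T^{-1/2}$, which has no counterpart in the unregularized bounds of \cite{KLBJS}. No step-size rule removes it. In the worst case, therefore, the number of rounds per epoch must grow with $T$ for DPG-RR to beat $T^{-1/2}$.
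\end{itemize}

Section \ref{prelim} fixes notation. Section \ref{problem} describes the problem and the algorithm and states the results. Section \ref{analysis} proves them, with the supporting proofs in the Appendix. Section \ref{concl} concludes. The paper is theoretical and reports no simulations.

\section{Notations and Preliminaries}\label{prelim}
\subsection{Notations}
We write $[m]=\{1,\dots,m\}$ and let $J$ be the $m\times m$ matrix with all entries $1/m$. Vectors carry the Euclidean norm and matrices the spectral norm. The relation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$. For a differentiable function $g$, let $D_g(x,y)=g(x)-g(y)-\langle\nabla g(y),x-y\rangle$.

A \emph{stack} is a tuple $X=(x_1,\dots,x_m)$ of vectors in $\R^d$. Stacks carry the inner product $\langle X,Y\rangle=\frac1m\sum_j\langle x_j,y_j\rangle$ and its norm. A vector $x$ is identified with $(x,\dots,x)$. With $\bar x=\frac1m\sum_jx_j$, the decomposition $X=\bar x+X^\perp$ is orthogonal. A matrix acts by $(WX)_j=\sum_lW_{jl}x_l$. If $W$ is doubly stochastic, then $WX$ has mean $\bar x$ and $\|(WX)^\perp\|\le\|W-J\|\,\|X^\perp\|$, where $\|W-J\|\le1$.

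\subsection{Proximal Operator}
Let $\phi:\R^d\to(-\infty,\infty]$ be proper, closed and convex, and let $\gamma>0$. The map
\[
\prox_{\gamma,\phi}(v)={\rm argmin}_z\Big\{\phi(z)+\frac1{2\gamma}\|z-v\|^2\Big\}
\]
is nonexpansive. We apply it to stacks entry by entry and put $\Phi(X)=\frac1m\sum_j\phi(x_j)$. If $X^+=\prox_{\gamma,\phi}(V)$, the optimality condition gives
\begin{equation}\label{proxineq}
\gamma\big(\Phi(X^+)-\Phi(U)\big)\le\langle V-X^+,X^+-U\rangle\quad\text{for every stack }U.
\end{equation}
For a doubly stochastic $W$, Jensen's inequality gives
\begin{equation}\label{jensen}
\phi(\bar x)\le\Phi(WX)\le\Phi(X).
\end{equation}

\section{Problem Description And Algorithm Design}\label{problem}
As in \cite{Jiang}, $m$ agents with $n$ samples each solve
\begin{equation}\label{prob}
\min_{x\in\R^d}F(x)=f(x)+\phi(x),\qquad f=\frac1m\sum_{j=1}^mf_j,\qquad f_j=\sum_{i=1}^nf_{j,i}.
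\end{equation}
Agent $j$ has access to $f_{j,1},\dots,f_{j,n}$ and $\phi$, and starts from a point $x_{j,0}$.

\begin{assumption}\label{fass}
\begin{itemize}
\item[(a)] Every $f_{j,i}$ is convex.
\item[(b)] Every $\nabla f_{j,i}$ is $L$-Lipschitz.
\item[(c)] The function $\phi$ is proper, closed and convex, and $F$ attains its minimum $F_*$ at a point $x_*$.
\end{itemize}
\end{assumption}

Put $\ell=nL$, a smoothness constant of $f$. The heterogeneity and the local variance at the solution are
\[
\zeta_*^2=\frac1m\sum_j\|\nabla f_j(x_*)-\nabla f(x_*)\|^2,\qquad
\sigma_*^2=\frac1{mn}\sum_{j,i}\Big\|\nabla f_{j,i}(x_*)-\frac1n\nabla f_j(x_*)\Big\|^2.
\]
Throughout, $D>0$ and $0\le\zeta\le S$ are numbers such that
\begin{equation}\label{params}
\frac1m\sum_j\|x_{j,0}-x_*\|^2\le D^2,\qquad\zeta_*\le\zeta,\qquad\|\nabla f(x_*)\|^2+\zeta_*^2+n\sigma_*^2\le S^2.
\end{equation}
Such numbers always exist, so \eqref{params} is not an extra hypothesis.

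In communication round $s$, the agents multiply their stack by a weight matrix $A(s)$ supported on the current graph.

\begin{assumption}\label{nass}
The matrices $A(s)$ are doubly stochastic, and there is an integer $\tau\ge1$ such that $\|A(s+\tau-1)\cdots A(s)-J\|\le1/2$ for all $s$.
\end{assumption}

\begin{remark}
The network condition of \cite{Jiang} asks for doubly stochastic matrices, a lower bound on the positive weights, and uniform connectivity. Under it, the entries of $A(s+k)\cdots A(s)$ tend to $1/m$ geometrically in $k$, uniformly in $s$ \cite[Proposition 1]{NO}. Hence Assumption \ref{nass} holds.

The summands in \cite{Jiang} are described as convex, as in Assumption \ref{fass}(a), although the formal assumption there mentions only the convexity of $f$. Proposition \ref{nonconvex} settles that reading as well.
\end{remark}

Algorithm \ref{alg} is DPG-RR with the step-size $\gamma_t$ and the number of rounds $k_t\ge0$ left free. The choice in \cite{Jiang} is $\gamma_t\equiv\gamma$ and $k_t=t$. Let $W_t$ be the product of the $k_t$ matrices used in epoch $t$, with $W_t=I$ if $k_t=0$. The total number of rounds is $R=\sum_{t<T}k_t$. The schedule and the matrices are deterministic. Each permutation is uniformly distributed, but no independence is required, so permutations may be shared between agents or epochs.

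\begin{algorithm}[H]
\caption{DPG-RR \cite{Jiang} with schedule $(\gamma_t,k_t)$, at agent $j$}\label{alg}
\begin{algorithmic}[1]
\For{$t=0,\dots,T-1$}
\State Draw a permutation $(\pi_{j,t}^0,\dots,\pi_{j,t}^{n-1})$ of $[n]$ and set $x_{j,t}^0=x_{j,t}$
\State $x_{j,t}^{i+1}=x_{j,t}^i-\gamma_t\nabla f_{j,\pi_{j,t}^i}(x_{j,t}^i)$ for $i=0,\dots,n-1$
\State Communicate for $k_t$ rounds to obtain $v_{j,t}=\sum_l(W_t)_{jl}\,x_{l,t}^n$
\State $x_{j,t+1}=\prox_{\gamma_t,\phi}(v_{j,t})$
\EndFor
\end{algorithmic}
\end{algorithm}

Two numbers summarize the communication. Take $\lambda_t\in[0,1]$ with $\|W_t-J\|\le\lambda_t$. Under Assumption \ref{nass}, one may take $\lambda_t=2^{-\lfloor k_t/\tau\rfloor}$. Let $q\ge1$ and $\Lambda\ge0$ satisfy
\begin{equation}\label{mix}
\prod_{u=s}^{t-1}\lambda_u\le2e^{-(t-s)/q}\quad(0\le s\le t\le T),\qquad\frac1T\sum_{t=0}^{T-1}\lambda_t^2\le\Lambda^2.
\end{equation}
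Thus $q$ measures how many epochs a disagreement lasts, and $\Lambda$ how much of it survives a typical epoch.

\begin{theorem}\label{rate}
There is an absolute constant $c_0>0$ with the following property. Suppose that Assumption \ref{fass} and \eqref{mix} hold, the matrices $W_t$ are doubly stochastic, $T\ge q$, and $0<\gamma\le c_0/(q\ell)$. Put
\[
\Psi=\frac{D^2}{\gamma T}+\gamma q\Lambda^2\zeta^2+\gamma^2\ell S^2 .
\]
\begin{itemize}
\item[(1)] If $\gamma_t\equiv\gamma$, then $\hat x_T=\frac1{mT}\sum_{t=1}^T\sum_jx_{j,t}$ satisfies $\E[F(\hat x_T)-F_*]\lesssim\Psi$.
\item[(2)] If $\gamma_t=\gamma\big(1-\frac t{T+2q}\big)$, then
\[
\frac1m\sum_j\E[F(x_{j,T})-F_*]\lesssim\Psi,\qquad\frac1m\sum_j\E\|x_{j,T}-\bar x_T\|^2\lesssim\frac{\gamma q^2}T\Psi .
\]
\end{itemize}
In particular, for $\gamma=\min\big\{\frac{c_0}{q\ell},\frac D{\Lambda\zeta\sqrt{qT}},\big(\frac{D^2}{\ell S^2T}\big)^{1/3}\big\}$, with $1/0=\infty$, the consensus bound is $\lesssim q^2D^2/T^2$ and
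\begin{equation}\label{tuned}
\Psi\lesssim\frac{q\ell D^2}T+\Lambda\zeta D\sqrt{\frac qT}+\Big(\frac{\ell S^2D^4}{T^2}\Big)^{1/3}.
\end{equation}
\end{theorem}

\begin{remark}
Under Assumption \ref{nass}, \eqref{tuned} gives the following rates.
\begin{itemize}
\item For $k_t=t$, as in \cite{Jiang}, condition \eqref{mix} holds with $q=2\tau$ and $\Lambda^2=4\tau/(3T)$. The rate is $\mathcal O(T^{-2/3})$, and the network affects only terms of order $\tau/T$.
\item For $k_t=\tau\lceil\frac16\log_2T\rceil$ and $T\ge2$, it holds with $q=2$ and $\Lambda=T^{-1/6}$. The rate is again $\mathcal O(T^{-2/3})$.
\item For $k_t=\tau$, it holds with $q=2$ and $\Lambda=1/2$. This gives the rate of \cite{Jiang} with only $\tau T$ rounds.
\end{itemize}
For $m=1$, dividing \eqref{tuned} by $n$ gives the Prox-RR bound of \cite[Theorem 4.4]{LZ} for equal smoothness constants, without its logarithms.
\end{remark}

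\begin{remark}
Part (2) bounds the mean error of the agents. After $\tau\lceil\log_2m\rceil$ further rounds, every agent holds a convex combination of the $x_{l,T}$ with weights at most $2/m$. Each individual agent then satisfies twice the same bound.
\end{remark}

We next optimize the schedule. Fix $0<\zeta\le S$, and let $\mathcal P$ be the class of problems and initial points that satisfy Assumption \ref{fass} and \eqref{params}. For $0<\epsilon\le\ell D^2/256$, define
\[
N_1=\frac{\ell D^2}\epsilon,\qquad N_2=\frac{\sqrt\ell\,SD^2}{\epsilon^{3/2}},\qquad N_3=\frac{\zeta^2D^2}{\epsilon^2},
\]
\begin{equation}\label{complexities}
T_\epsilon=N_1+N_2,\qquad R_\epsilon=\tau\Big[N_1+N_2\ln\Big(1+\frac{N_3}{N_2}\Big)\Big],\qquad T_\epsilon(\lambda)=\frac{N_1+\lambda^2N_3}{1-\lambda}+N_2 .
\end{equation}

\begin{theorem}\label{upper}
Under Assumption \ref{nass}, there is a schedule, depending only on $\ell,D,\zeta,S,\tau,\epsilon$, with $T\lesssim T_\epsilon$ and $R\lesssim R_\epsilon$, such that $\frac1m\sum_j\E[F(x_{j,T})-F_*]\le\epsilon$ for every problem in $\mathcal P$. If instead the matrices $W_t$ are prescribed and $\|W_t-J\|\le\lambda<1$ for all $t$, this accuracy is reached with $T\lesssim T_\epsilon(\lambda)$.
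\end{theorem}

All three bounds are tight. Call a run \emph{successful} if some point $x$ in the convex hull of $\{x_{j,t}:j\in[m],\,0\le t\le T\}$ has $F(x)-F_*\le\epsilon$. Write $W[\lambda]=\lambda I+(1-\lambda)J$. The network $A(s)\equiv W[2^{-1/\tau}]$ satisfies both Assumption \ref{nass} and the network condition of \cite{Jiang}.

\begin{theorem}\label{lower}
Let $m$ be even and $n\ge2$. For each statement below, there is a problem in $\mathcal P$ with $d\le3$ on which the statement holds for every successful run with step-sizes $\gamma_t\in(0,2/L]$.
\begin{itemize}
\item[(1)] On the network $A(s)\equiv W[2^{-1/\tau}]$, for any $k_t$, we have $T\gtrsim T_\epsilon$.
\item[(2)] On the same network, for any $k_t$, we have $R\gtrsim R_\epsilon$.
\item[(3)] If $W_t\equiv W[\lambda]$ for a given $\lambda\in[0,1)$, we have $T\gtrsim T_\epsilon(\lambda)$.
\end{itemize}
If $\epsilon$ is small enough in terms of the other parameters, the statements hold for arbitrary positive step-sizes, on problems with $\|\nabla f_{j,i}\|\le S/n$ everywhere and an $S$-Lipschitz regularizer.
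\end{theorem}

\begin{remark}
As $\epsilon\to0$, DPG-RR needs $\Theta(\epsilon^{-3/2})$ epochs and $\Theta(\tau\epsilon^{-3/2}\log(1/\epsilon))$ rounds, with or without the boundedness assumptions of \cite{Jiang}. If every epoch contracts disagreement by a fixed factor $\lambda\in(0,1)$, the best worst-case rate is $\Theta(T^{-1/2})$. If $\lambda=T^{-a}$ with $a>0$, it is $\Theta(T^{-\min\{1/2+a,\,2/3\}})$. So $T^{-1/6}$ is exactly the consensus precision needed for the centralized rate.

These lower bounds concern DPG-RR. Accelerated full-gradient methods such as \cite{CO} are not subject to them. They are tight over the class $\mathcal P$, and we do not claim a separate lower bound for each of the three contributions to $S$.
\end{remark}

Finally, convexity of the individual losses is what permits the exponent $2/3$.

\begin{proposition}\label{nonconvex}
Replace Assumption \ref{fass}(a) by the conditions that $f$ is convex and $\|\nabla f_{j,i}\|\le G_f$ everywhere.
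\begin{itemize}
\item[(1)] Under Assumption \ref{nass}, take $k_t=\tau$ and the step-sizes of Theorem \ref{rate}(2), with $q=2$ and $\gamma=c_0/(2\ell\sqrt T)$. Then $\frac1m\sum_jF(x_{j,T})-F_*=\mathcal O(T^{-1/2})$ for all permutations.
\item[(2)] For every $T$ there is such a problem, with $m=n=2$, $D=1$, a $1$-Lipschitz regularizer and absolute constants $L,G_f$, with the following property. If $W_t\equiv J$ and $\gamma_t\in(0,1]$, every convex combination of the iterates has error at least $1/\sqrt{80T}$.
\end{itemize}
\end{proposition}
\begin{proof}
See Appendix \ref{app_nonconvex}.
\end{proof}

\section{Theoretical analysis}\label{analysis}
The analysis has four parts.
\begin{itemize}
\item[(a)] Bound the objective error by three error sequences, for every realization of the permutations.
\item[(b)] Bound these sequences in terms of $\zeta$, $S$ and the objective error itself.
\item[(c)] Combine the two bounds and optimize the schedule, which proves Theorems \ref{rate} and \ref{upper}.
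\item[(d)] Construct problems on which a linear potential can only decrease slowly, which proves Theorem \ref{lower}.
\end{itemize}

Until the end of the proof of Theorem \ref{rate}, its hypotheses are in force with $c_0\le1/48$. The step-sizes follow either of its two rules, which also define $\gamma_T$. Let $X_t$ be the stack of the $x_{j,t}$, and let $G_t$ be the stack of $g_{j,t}=\sum_{i=0}^{n-1}\nabla f_{j,\pi_{j,t}^i}(x_{j,t}^i)$. One epoch reads
\[
V_t=W_t(X_t-\gamma_tG_t),\qquad X_{t+1}=\prox_{\gamma_t,\phi}(V_t).
\]
We measure progress by
\[
\mathcal E(X)=f(\bar x)+\Phi(X)-F_*,\qquad E_t=\mathcal E(X_t),
\]
which is finite for $t\ge1$. By \eqref{jensen} and $-\nabla f(x_*)\in\partial\phi(x_*)$,
\begin{equation}\label{Eprops}
\mathcal E(W_tX)\le\mathcal E(X),\qquad E_t\ge F(\bar x_t)-F_*\ge D_f(\bar x_t,x_*)\ge0 .
\end{equation}

\subsection{Reduction to error sequences}
The three error sequences are
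\[
w_t=\lambda_t\|G_t^\perp\|,\qquad r_t=\Big(\frac1{mn}\sum_j\sum_{i=0}^{n-1}\|x_{j,t}^i-\bar x_t\|^2\Big)^{1/2},\qquad b_{t+1}=\lambda_tb_t+\gamma_tw_t,\quad b_0=\|X_0^\perp\|.
\]
Since $\|X_{t+1}^\perp\|\le\|X_{t+1}-\prox_{\gamma_t,\phi}(\bar v_t)\|\le\|V_t^\perp\|$, induction gives $\|X_t^\perp\|\le b_t$.

The first proposition compares the iterates with a stack that undergoes the same communication as they do.

\begin{proposition}\label{oneepoch}
Let $e_t'=2\gamma_tb_tw_t+\frac12\gamma_t^2w_t^2+\gamma_t\ell r_t^2$. For every stack $U$ with $\Phi(U)<\infty$ and $\|U^\perp\|\le b_t$,
\begin{equation}\label{compare}
\gamma_t\big(E_{t+1}-\mathcal E(U)\big)\le\tfrac12\|X_t-U\|^2-\tfrac12\|X_{t+1}-W_tU\|^2+e_t' .
\end{equation}
Moreover, for $t\ge1$,
\begin{equation}\label{descent}
E_{t+1}-E_t\le\tfrac12\gamma_t(w_t^2+\ell^2r_t^2).
\end{equation}
\end{proposition}
\begin{proof}
See Appendix \ref{app_one}.
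\end{proof}

To reach the last iterate, we use the suffix-averaging argument of Shamir and Zhang \cite{SZ} in weighted form. That linearly decreasing step-sizes remove its logarithm is known from \cite{ZG,DCMM}. Two changes are needed here. The comparison stack starts at $X_s$ and is then mixed, so no initial disagreement is charged. Also, the step-sizes stop short of zero, and \eqref{descent} supplies the missing weight.

\begin{proposition}\label{reduction}
Define
\[
e_t=2\gamma_tb_tw_t+q\gamma_t^2w_t^2+2\gamma_t\ell r_t^2,\qquad\mathcal B=\frac{D^2}{\gamma T}+\frac{2\gamma}T\sum_{t=0}^{T-1}\frac{e_t}{\gamma_t^2}.
\]
For both step-size rules, $\frac1T\sum_{t=1}^TE_t\le4\mathcal B$. For the decreasing rule, also $E_T\le2\mathcal B$.
\end{proposition}
\begin{proof}
See Appendix \ref{app_red}.
\end{proof}

\subsection{Boundedness of the error sequences}
Let $h_t=\sqrt{2\ell D_f(\bar x_t,x_*)}$. For a random sequence $(y_t)$, consider the norm $(\frac1T\sum_{t=0}^{T-1}\E y_t^2)^{1/2}$. Denote by $\mathsf w,\mathsf b,\mathsf r,\mathsf h$ the norms of $(w_t)$, $(b_t/\gamma_t)$, $(r_t/\gamma_t)$, $(h_t)$, respectively. These norms and $\E\mathcal B$ are finite, because there are finitely many permutations. Put $\mathsf d=D/(\gamma\sqrt{qT})$ and $\rho=e^{-1/(2q)}$.

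\begin{lemma}\label{errors}
For $0\le t\le T$,
\begin{equation}\label{bt}
\frac{b_t}{\gamma_t}\le\frac{2\rho^tD}\gamma+4\sum_{s=0}^{t-1}\rho^{t-1-s}w_s .
\end{equation}
In addition,
\begin{equation}\label{system}
\mathsf b\le q(12\mathsf w+3\mathsf d),\qquad\mathsf r\le2(\mathsf b+S+\mathsf h),\qquad\mathsf w\le\Lambda\zeta+\gamma\ell\,\mathsf r+\mathsf h .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app_err}.
\end{proof}

\subsection{Proof of Theorem \ref{rate}}
\begin{proof}
Let $\kappa=q\gamma\ell\le c_0\le1/48$. Until $c_0$ is fixed below, the implied constants do not depend on it. By \eqref{system},
\[
\mathsf w\le\Lambda\zeta+\mathsf h+24\kappa\mathsf w+6\kappa\mathsf d+2\gamma\ell(S+\mathsf h),
\]
so $\mathsf w\lesssim\Lambda\zeta+\mathsf d+\gamma\ell S+\mathsf h$. We have $\gamma q\mathsf d^2=D^2/(\gamma T)$ and $\gamma q(\gamma\ell S)^2=\kappa\gamma^2\ell S^2$. Hence
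\begin{equation}\label{wbound}
\gamma q\mathsf w^2\lesssim\Psi+\gamma q\mathsf h^2 .
\end{equation}
From \eqref{system} we also get $\mathsf b\mathsf w\lesssim q(\mathsf w^2+\mathsf d^2)$ and $\gamma\ell\mathsf r^2\lesssim q(\mathsf w^2+\mathsf d^2+\mathsf h^2)+\gamma\ell S^2$. By the Cauchy--Schwarz inequality and \eqref{wbound}, there is an absolute constant $C_0\ge1$ such that
\begin{equation}\label{Bbound}
\E\mathcal B\le\frac{D^2}{\gamma T}+2\gamma\big(2\mathsf b\mathsf w+q\mathsf w^2+2\gamma\ell\mathsf r^2\big)\le C_0(\Psi+\gamma q\mathsf h^2).
\end{equation}

Next, $h_0\le\ell D$, and $h_t^2\le2\ell E_t$ for $t\ge1$ by \eqref{Eprops}. Proposition \ref{reduction} gives $\mathsf h^2\le\ell^2D^2/T+8\ell\,\E\mathcal B$, so
\[
\gamma q\mathsf h^2\le\Psi+8\kappa\,\E\mathcal B .
\]
Fix $c_0=1/(48C_0)$. Substituting into \eqref{Bbound} and absorbing the last term, we obtain
\begin{equation}\label{closed}
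\E\mathcal B\lesssim\Psi,\qquad\gamma q\mathsf w^2\lesssim\Psi .
\end{equation}

(1) By convexity and \eqref{Eprops}, $F(\hat x_T)-F_*\le\frac1T\sum_{t=1}^TE_t\le4\mathcal B$. Take expectations.

(2) Here $\gamma_T\le2q\gamma/T$ and $\sum_{k\ge0}\rho^{2k}\le2q$. Applying the Cauchy--Schwarz inequality to \eqref{bt} and using \eqref{closed},
\[
\E\|X_T^\perp\|^2\le\E b_T^2\lesssim\gamma_T^2\Big(\frac{D^2}{\gamma^2}+qT\mathsf w^2\Big)\lesssim\frac{\gamma q^2}T\Big(\frac{D^2}{\gamma T}+\gamma q\mathsf w^2\Big)\lesssim\frac{\gamma q^2}T\Psi .
\]
Smoothness of $f$ gives
\begin{equation}\label{local}
\frac1m\sum_jF(x_{j,T})-F_*\le E_T+\frac\ell2\|X_T^\perp\|^2 .
\end{equation}
Since $E_T\le2\mathcal B$ and $\ell\gamma q^2/T\le1$, the expectation of the right side is $\lesssim\Psi$.

For the particular $\gamma$ in the theorem, each term of $\Psi$ is at most $D^2/(\gamma T)$. This gives the last two claims.
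\end{proof}

\subsection{Proof of Theorem \ref{upper}}
Put $Q=N_2\ln(1+N_3/N_2)$. The conditions $\zeta\le S$ and $\epsilon\le\ell D^2/256$ imply
\begin{equation}\label{Nrel}
N_1\ge256,\qquad Q\le N_3\le N_2^2/N_1 .
\end{equation}

\begin{proof}
By Theorem \ref{rate}(2) and \eqref{tuned}, there is an absolute constant $C_1\ge1$ such that the error is at most $\epsilon$ whenever
\begin{equation}\label{enough}
T\ge C_1\big[q(N_1+\Lambda^2N_3)+N_2\big].
\end{equation}
This condition also ensures $T\ge q$. If $\|W_t-J\|\le\lambda$, then \eqref{mix} holds with $q=1/(1-\lambda)$ and $\Lambda=\lambda$, which proves the second claim. For the first claim there are two cases.

Suppose that $N_3\ge N_2$. Then $N_1\le N_2$ by \eqref{Nrel}. Take $k_t=\tau k$ with $k=\lceil\frac12\log_2(1+N_3/N_2)\rceil$. Condition \eqref{mix} holds with $q=2$ and $\Lambda^2=N_2/N_3$. So $T=\lceil3C_1T_\epsilon\rceil$ satisfies \eqref{enough}, and $R=\tau kT\lesssim\tau Q$.

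Suppose that $N_3<N_2$. Let $H=\lceil T_\epsilon/(N_1+N_3)\rceil\le2T_\epsilon/(N_1+N_3)$. Take $k_t=\tau$ if $H$ divides $t+1$, and $k_t=0$ otherwise. The product of any $u$ consecutive $\lambda_t$ is at most $2^{1-u/H}$, so \eqref{mix} holds with $q=2H$ and $\Lambda=1$. Hence $T=\lceil5C_1T_\epsilon\rceil$ satisfies \eqref{enough}. Finally, $R\le\tau T/H\lesssim\tau(N_1+N_3)$, and $N_3\ln2\le Q$ in this case.
\end{proof}

\subsection{Hard problems and proof of Theorem \ref{lower}}
Choose signs $\chi_j\in\{-1,1\}$ with $\sum_j\chi_j=0$, and put $\vartheta=16/\sqrt{N_1}\le1$. In this subsection $W_t=W[\lambda_t]$ with arbitrary $\lambda_t\in[0,1]$. Such a matrix leaves unchanged a coordinate that is common to all agents, and multiplies by $\lambda_t$ a coordinate that is proportional to $\chi_j$. In both problems below, the $n$ losses of an agent coincide, so the permutations play no role.

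The first problem has a minimizer shared by all agents. Quadratics of this kind were used for local SGD in \cite{Patel}.

\begin{lemma}\label{hard1}
Let $x=(\xi,\eta)\in\R^2$, $f_{j,i}(x)=\frac L8(\vartheta\xi-\chi_j\eta)^2$, $\phi=0$ and $x_{j,0}=(D,0)$. This problem is in $\mathcal P$. Every successful run with $\gamma_t\le2/L$ satisfies $\sum_{t<T}(1-\lambda_t)>N_1/512$.
\end{lemma}
\begin{proof}
See Appendix \ref{app_h1}.
\end{proof}

The second problem has its minimizer at the apex of a narrow cone. For $\theta\in[0,1]$ and $x=(\xi,\eta,\omega)\in\R^3$, let
\[
K=\{\xi\ge0,\ |\eta|\le\theta\xi,\ \omega=0\},\qquad\mu=\frac{8\epsilon}D,\qquad\psi(y)=\int_0^y\min\Big\{\frac\ell2\max\{u,0\},\frac S8\Big\}du,
\]
\begin{equation}\label{cone}
f_{j,i}(x)=\frac1n\Big[\mu\xi-\frac\zeta2\chi_j\eta-\frac S2\omega+\psi(\omega-\vartheta\xi)\Big],\qquad\phi(x)=S\,{\rm dist}(x,K),\qquad x_{j,0}=(D,0,0).
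\end{equation}
If consensus is imprecise, the agents leave the cone through opposite walls, and the proximal step returns them farther from the apex. If the step-size is large, the term $\psi$ pushes them away from the apex during the local pass. Fast progress therefore needs many epochs with precise consensus, as the next lemma makes exact.

\begin{lemma}\label{hard2}
Suppose that $N_2\ge64N_1$. Then \eqref{cone} is in $\mathcal P$ and $\|\nabla f_{j,i}\|\le S/n$. Every successful run with positive step-sizes satisfies
\begin{equation}\label{budget}
\theta^2\sum_{t<T}(1-\lambda_t)+\frac{2^{12}}{N_2}\,\#\big\{t<T:\theta\lambda_t\sqrt{N_3}<16\big\}>\frac12 .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app_h2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
In statements (1) and (2) we have $\lambda_t=2^{-k_t/\tau}$, so
\begin{equation}\label{rounds}
\sum_{t<T}(1-\lambda_t)\le\sum_{t<T}\ln(1/\lambda_t)\le R/\tau .
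\end{equation}
It suffices to match the largest term of each expression in \eqref{complexities}. Lemma \ref{hard1} gives the three terms that contain $N_1$. If $N_2<64N_1$, then $Q\le N_3\le2^{12}N_1$ by \eqref{Nrel}, and all three statements follow. Assume now that $N_2\ge64N_1$.

For the term $N_2$ in (1) and (3), take $\theta=0$ in \eqref{budget}. This gives $T>2^{-13}N_2$.

Suppose that $\lambda^2N_3/(1-\lambda)$ is the largest term in (3). Then $\lambda^2N_3\ge N_1\ge256$, so we may take $\theta=16/(\lambda\sqrt{N_3})$. The set in \eqref{budget} is empty, and thus $(1-\lambda)T>\lambda^2N_3/512$.

Suppose that $\tau Q$ is the largest term in (2). Then $Q\ge256$, so we may take $\theta=16/\sqrt Q$. Let $z=N_3/N_2$. Every epoch counted in \eqref{budget} has
\[
\lambda_t^2<\frac Q{N_3}=\frac{\ln(1+z)}z\le(1+z)^{-1/2},
\]
so $\ln(1/\lambda_t)\ge\frac14\ln(1+z)$. By \eqref{rounds}, there are at most $4R/(\tau\ln(1+z))$ such epochs. Therefore \eqref{budget} gives $(2^8+2^{14})R/(\tau Q)>1/2$, and $R>2^{-16}\tau Q$.

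For small $\epsilon$, we have $N_2\ge64N_1$, and the terms containing $N_1$ are not the largest. Only Lemma \ref{hard2} is then used, which proves the last assertion.
\end{proof}

\section{Conclusion}\label{concl}
For convex smooth losses and a closed convex regularizer, DPG-RR converges at the rate $T^{-2/3}$ over time-varying networks, in the last local iterates and without bounded gradients. Its epoch and communication complexities are $T_\epsilon$ and $R_\epsilon$ in \eqref{complexities}, up to absolute constants. In particular, logarithmically many rounds per epoch are sufficient and, in the worst case, necessary for this rate. Our schedules use the horizon and bounds on the problem parameters, and it would be useful to remove this requirement. Another question is whether special regularizers, such as the $\ell_1$ norm, allow less communication.

\section{Appendix}
\subsection{Two standard lemmas}
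\begin{lemma}[{\cite[Theorem 2.1.5]{Nes}}]\label{coco}
If $g$ is convex with $L$-Lipschitz gradient, then
$\frac1{2L}\|\nabla g(x)-\nabla g(y)\|^2\le D_g(x,y)\le\frac L2\|x-y\|^2$.
\end{lemma}

\begin{lemma}[{\cite[Lemma 1]{MKR20}}]\label{prefix}
Let $n\ge2$, let $y_1,\dots,y_n\in\R^d$ have mean $\bar y$, and let $(\pi^0,\dots,\pi^{n-1})$ be a uniform permutation of $[n]$. For $0\le i\le n$,
\[
\E\Big\|\sum_{k<i}y_{\pi^k}\Big\|^2=i^2\|\bar y\|^2+\frac{i(n-i)}{n(n-1)}\sum_{k=1}^n\|y_k-\bar y\|^2 .
\]
\end{lemma}

\subsection{Proof of Proposition \ref{oneepoch}}\label{app_one}
\begin{proof}
Let $U^+=W_tU$, whose mean is $\bar u$. By \eqref{proxineq} and \eqref{jensen},
\[
\gamma_t\big(\Phi(X_{t+1})-\Phi(U)\big)\le\langle V_t-X_{t+1},X_{t+1}-U^+\rangle .
\]
We split the right side orthogonally. Since $\bar v_t=\bar x_t-\gamma_t\bar g_t$, the means contribute
\[
\tfrac12\|\bar x_t-\bar u\|^2-\tfrac12\|\bar x_{t+1}-\bar u\|^2-\tfrac12\|\bar x_{t+1}-\bar x_t\|^2-\gamma_t\langle\bar g_t,\bar x_{t+1}-\bar u\rangle .
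\]
The other part is at most $\frac12\|(V_t-U^+)^\perp\|^2-\frac12\|(X_{t+1}-U^+)^\perp\|^2$. We have $\|(V_t-U^+)^\perp\|\le\|(X_t-U)^\perp\|+\gamma_tw_t$ and $\|(X_t-U)^\perp\|\le2b_t$. Hence this part is at most
\[
\tfrac12\|(X_t-U)^\perp\|^2-\tfrac12\|(X_{t+1}-U^+)^\perp\|^2+2\gamma_tb_tw_t+\tfrac12\gamma_t^2w_t^2 .
\]
For $g=f_{j,\pi_{j,t}^i}$, convexity and smoothness at $x_{j,t}^i$ give
\[
g(\bar x_{t+1})-g(\bar u)\le\langle\nabla g(x_{j,t}^i),\bar x_{t+1}-\bar u\rangle+\tfrac L2\|\bar x_{t+1}-x_{j,t}^i\|^2 .
\]
Summing over $i$ and averaging over $j$, we get
\begin{equation}\label{smoothpart}
f(\bar x_{t+1})-f(\bar u)\le\langle\bar g_t,\bar x_{t+1}-\bar u\rangle+\ell\|\bar x_{t+1}-\bar x_t\|^2+\ell r_t^2 .
\end{equation}
Multiply \eqref{smoothpart} by $\gamma_t$ and add it to the bound for $\Phi$. As $\gamma_t\ell\le1/2$, this proves \eqref{compare}.

For \eqref{descent}, let $\Delta=X_{t+1}-W_tX_t$, whose mean is $\bar x_{t+1}-\bar x_t$. Inequality \eqref{proxineq} at the stack $W_tX_t$, together with \eqref{jensen}, gives
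\[
\Phi(X_{t+1})-\Phi(X_t)\le-\langle W_tG_t,\Delta\rangle-\|\Delta\|^2/\gamma_t .
\]
Smoothness gives $f(\bar x_{t+1})-f(\bar x_t)\le\langle\nabla f(\bar x_t),\Delta\rangle+\frac\ell2\|\Delta\|^2$. Adding the two,
\[
E_{t+1}-E_t\le\langle\nabla f(\bar x_t)-W_tG_t,\Delta\rangle-\frac{\|\Delta\|^2}{2\gamma_t}\le\frac{\gamma_t}2\|W_tG_t-\nabla f(\bar x_t)\|^2 .
\]
The claim follows from $\|(W_tG_t)^\perp\|\le w_t$ and
\begin{equation}\label{bias}
\|\bar g_t-\nabla f(\bar x_t)\|\le\frac Lm\sum_{j,i}\|x_{j,t}^i-\bar x_t\|\le\ell r_t .
\end{equation}
\end{proof}

\subsection{Proof of Proposition \ref{reduction}}\label{app_red}
\begin{proof}
Let $\Sigma_s=\sum_{t=s}^{T-1}e_t$. Summing \eqref{compare} with $U=x_*$ gives
\begin{equation}\label{fromstar}
\sum_{t=0}^{T-1}\gamma_tE_{t+1}\le D^2/2+\Sigma_0 .
\end{equation}
For constant step-sizes, division by $\gamma T$ proves the claim.

For decreasing step-sizes, write $\gamma_t=\alpha\nu_t$ with $\nu_t=T+2q-t$ and $\alpha=\gamma/(T+2q)$. For $0\le t\le T$, let $\Gamma_t=\alpha\nu_t(\nu_t+1)/2$. Since $T\ge q\ge1$, for $t<T$ we have
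\begin{equation}\label{Gamma}
\Gamma_t-\Gamma_{t+1}=\gamma_t,\qquad\frac1{\Gamma_t}\le\frac{2\gamma}{T\gamma_t^2},\qquad\Gamma_T\le q\gamma_t,\qquad\Gamma_0\ge\frac{\gamma T}2,\qquad\frac{\Gamma_T}{\Gamma_0}\le\frac23\cdot\frac34=\frac12 .
\end{equation}
Define the weighted averages
\[
M_s=\frac1{\Gamma_s}\Big(\sum_{t=s}^{T-1}\gamma_tE_{t+1}+\Gamma_TE_T\Big),\qquad0\le s\le T.
\]
They are nonnegative, and $M_T=E_T$.

Fix $s\ge1$, and set $U_s=X_s$ and $U_{t+1}=W_tU_t$. By induction, $\|U_t^\perp\|\le b_t$ and $\mathcal E(U_t)\le E_s$ for $t\ge s$. Summing \eqref{compare} with $U=U_t$ gives
\[
\sum_{t=s}^{T-1}\gamma_t(E_{t+1}-E_s)\le\sum_{t=s}^{T-1}e_t' .
\]
Add $\Gamma_T$ times the sum of \eqref{descent} over $s\le t<T$. By \eqref{Gamma} and $q\gamma\ell\le1$, we have $e_t'+\frac12\Gamma_T\gamma_t(w_t^2+\ell^2r_t^2)\le e_t$. Hence $\Gamma_s(M_s-E_s)\le\Sigma_s$. The identity
\begin{equation}\label{Mid}
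\Gamma_{s-1}M_{s-1}=\Gamma_sM_s+\gamma_{s-1}E_s
\end{equation}
now yields
\[
M_s-M_{s-1}=\frac{\gamma_{s-1}}{\Gamma_{s-1}}(M_s-E_s)\le\Sigma_s\Big(\frac1{\Gamma_s}-\frac1{\Gamma_{s-1}}\Big).
\]
The right side is nonnegative. Also $M_0\le(D^2/2+\Sigma_0)/\Gamma_0+E_T/2$ by \eqref{fromstar} and \eqref{Gamma}. Summing and exchanging the order of summation,
\[
\max_{0\le s\le T}M_s\le\frac{D^2}{2\Gamma_0}+\sum_{t=0}^{T-1}\frac{e_t}{\Gamma_t}+\frac{E_T}2\le\mathcal B+\frac{M_T}2 .
\]
Thus $M_s\le2\mathcal B$ for all $s$, and in particular $E_T\le2\mathcal B$.

Finally, \eqref{Mid} reads $E_{t+1}=\frac{\nu_t+1}2M_t-\frac{\nu_t-1}2M_{t+1}$. Summing over $t$ and dropping the nonpositive term in $M_T$,
\[
\sum_{t=1}^TE_t\le\frac{\nu_0+1}2M_0+\frac12\sum_{t=1}^{T-1}M_t\le2(T+q)\mathcal B\le4T\mathcal B .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{errors}}\label{app_err}
\begin{proof}
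Unrolling the recursion for $b_t$, and using \eqref{mix} and $b_0\le D$, gives
\[
b_t\le2\rho^{2t}D+2\sum_{s<t}\rho^{2(t-1-s)}\gamma_sw_s .
\]
Under both rules, $\gamma_s/\gamma_t\le1+(t-s)/(2q)\le\rho^{-(t-s)}$ for $s\le t\le T$. Since $\rho^{-1}\le2$, this proves \eqref{bt}. We have $\sum_{k\ge0}\rho^k\le3q$ and $\sum_{k\ge0}\rho^{2k}\le2q$. Minkowski's inequality applied to \eqref{bt} gives $\mathsf b\le\sqrt{8q/T}\,D/\gamma+12q\mathsf w$, which implies the first bound in \eqref{system}.

Next, define nonnegative numbers $a_t$ and $P_t$ by
\[
a_t^2=\frac nm\sum_j\sum_{i=0}^{n-1}\big\|\nabla f_{j,\pi_{j,t}^i}(x_{j,t}^i)-\nabla f_{j,\pi_{j,t}^i}(x_*)\big\|^2,\qquad
P_t^2=\frac1{mn}\sum_j\sum_{i=0}^{n-1}\Big\|\sum_{k<i}\nabla f_{j,\pi_{j,t}^k}(x_*)\Big\|^2 .
\]
Insert the gradients at $\bar x_t$ into $a_t$. Minkowski's inequality and Lemma \ref{coco} give $a_t\le\ell r_t+h_t$. Lemma \ref{prefix} gives
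\[
\E P_t^2\le\frac1m\sum_j\|\nabla f_j(x_*)\|^2+n\sigma_*^2\le S^2,
\]
and this is trivial for $n=1$.

By the Cauchy--Schwarz inequality, any partial sum over $i$ of the differences in $a_t$ forms a stack of norm at most $a_t$. Apply this to $G_t$ and to $x_{j,t}^i=x_{j,t}-\gamma_t\sum_{k<i}\nabla f_{j,\pi_{j,t}^k}(x_{j,t}^k)$. We obtain
\[
w_t\le\lambda_t\zeta+\ell r_t+h_t,\qquad r_t\le b_t+\gamma_t(P_t+\ell r_t+h_t).
\]
As $\gamma_t\ell\le1/2$, the second inequality gives $r_t/\gamma_t\le2(b_t/\gamma_t+P_t+h_t)$. Taking norms, with $\gamma_t\le\gamma$ and \eqref{mix}, proves the other two bounds.
\end{proof}

\subsection{Proof of Lemma \ref{hard1}}\label{app_h1}
\begin{proof}
The losses are convex and $L/2$-smooth, and all their gradients vanish at $x_*=0$. So the problem is in $\mathcal P$. Its objective is $F=\frac\ell8(\vartheta^2\xi^2+\eta^2)$.

By symmetry, agent $j$ is always at $(\xi,\chi_j\eta)$ with $\xi,\eta$ independent of $j$. Put $y=\vartheta\xi-\eta$ and $p=\xi+\vartheta\eta$. Initially $\eta,y\ge0$ and $p=D$. An inner step leaves $p$ unchanged, adds $\gamma_tLy/4$ to $\eta$, and multiplies $y$ by $1-\gamma_tL(1+\vartheta^2)/4\ge0$. Communication replaces $\eta$ by $\lambda_t\eta$. Hence $0\le\eta\le\vartheta\xi$ and $p\le D$ at all times, and epoch $t$ decreases $p$ by at most $(1-\lambda_t)\vartheta^2D$.

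Suppose that $\sum_t(1-\lambda_t)\le N_1/512=1/(2\vartheta^2)$. Then $p\ge D/2$ throughout, so $\xi\ge p/(1+\vartheta^2)\ge D/4$. On the convex hull of the iterates, $F\ge\ell\vartheta^2D^2/128=2\epsilon$. The run is not successful.
\end{proof}

\subsection{Proof of Lemma \ref{hard2}}\label{app_h2}
\begin{proof}
The hypothesis says that $\sqrt{\ell\epsilon}\le S/64$. Together with $N_1\ge256$ and the definitions, it gives
\begin{equation}\label{consts}
\mu\le\frac S8,\qquad\frac{\ell\vartheta D}2\le\frac S8,\qquad\frac{\ell\vartheta^2D}6\ge\mu,\qquad\frac{24\mu\vartheta}S=\frac{3072}{N_2}\le\frac{2^{12}}{N_2}.
\end{equation}

(a) \emph{The problem is in $\mathcal P$.} The function $\psi$ is convex and $\ell/2$-smooth, so each loss is convex and $L$-smooth. Its gradient is
\[
\tfrac1n\big(\mu-\vartheta\psi',\ -\chi_j\zeta/2,\ \psi'-S/2\big),\qquad0\le\psi'\le S/8,
\]
which has norm at most $S/n$. Thus $f$ is $S$-Lipschitz, and projecting a point onto $K$ does not increase $F$. On $K$ we have $F=\mu\xi$. Hence $x_*=0$ is a minimizer and $F_*=0$. Moreover, $\zeta_*=\zeta/2$, $\sigma_*=0$ and $\|\nabla f_j(x_*)\|\le S$, so \eqref{params} holds.

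If all $x_{j,t}$ lie in $K$, then so do the entries of $W_tX_t$, and ${\rm dist}(v_{j,t},K)\le\gamma_tS$. At such points, $\prox_{\gamma_t,\phi}$ is the projection onto $K$. By induction, every proximal step is this projection.

(b) \emph{The induction.} Let
\[
\delta_t=\theta^2(1-\lambda_t)+\frac{2^{12}}{N_2}\mathbf 1\{\theta\lambda_t\sqrt{N_3}<16\},
\]
and suppose that \eqref{budget} fails, that is, $\sum_{t<T}\delta_t\le1/2$. We claim that for $0\le t\le T$,
\begin{equation}\label{claim}
x_{j,t}=(\xi_t,\chi_j\eta_t,0),\qquad0\le\eta_t\le\theta\xi_t,\qquad p_t:=\xi_t+\theta\eta_t\ge D\prod_{s<t}(1-\delta_s)\ge\frac D2 .
\end{equation}
This holds for $t=0$. Assume it for some $t<T$.

(c) \emph{The local pass.} The first and third coordinates evolve in the same way at all agents. Let $y_i$ be the value of $\omega-\vartheta\xi$ after $i$ inner steps, and let $\xi^+$ be the first coordinate after $n$ steps. Then $y_0=-\vartheta\xi_t$ and
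\[
y_{i+1}-y_i=\frac{\gamma_t}n\Big(\frac S2+\vartheta\mu-(1+\vartheta^2)\psi'(y_i)\Big)\ge\frac{\gamma_tS}{4n},\qquad
\xi^+-\xi_t=-\gamma_t\mu+\frac{\gamma_t\vartheta}n\sum_{i=0}^{n-1}\psi'(y_i).
\]
In particular, $\xi^+-\xi_t\ge-\gamma_t\mu$.

Suppose that $\gamma_t\ge8\vartheta(\xi_t+D)/S$. Then $y_i\ge\vartheta D$ for $n/2\le i\le n-1$. There are $\lfloor n/2\rfloor\ge n/3$ such indices, and each has $\psi'(y_i)\ge\ell\vartheta D/2$ by \eqref{consts}. Hence $\xi^+-\xi_t\ge\gamma_t(\ell\vartheta^2D/6-\mu)\ge0$.

Otherwise, $\gamma_t\mu\le8\mu\vartheta(\xi_t+D)/S\le24\mu\vartheta p_t/S$, because $\xi_t\le p_t$ and $D\le2p_t$. In both cases,
\begin{equation}\label{xidrop}
\xi^+-\xi_t\ge-\min\big\{\gamma_t\mu,\ 2^{12}p_t/N_2\big\}.
\end{equation}

(d) \emph{Communication.} The first two coordinates of $v_{j,t}$ are $(\xi^+,\chi_j\eta^+)$, where $\eta^+=\lambda_t(\eta_t+\gamma_t\zeta/2)\ge0$. So $p^+=\xi^++\theta\eta^+$ satisfies
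\[
p^+=p_t-(1-\lambda_t)\theta\eta_t+\big[\xi^+-\xi_t+\gamma_t\theta\lambda_t\zeta/2\big].
\]
Here $\theta\eta_t\le\theta^2p_t$. If $\theta\lambda_t\sqrt{N_3}\ge16$, then $\theta\lambda_t\zeta/2\ge\mu$, and the bracket is nonnegative by \eqref{xidrop}. In any case it is at least $-2^{12}p_t/N_2$. Therefore $p^+\ge(1-\delta_t)p_t>0$.

(e) \emph{The projection.} It sets the third coordinate to zero, and by symmetry it suffices to consider $\chi_j=1$. If $\eta^+\le\theta\xi^+$, then $\xi^+>0$ and the first two coordinates do not change. Otherwise, their projection onto the half-plane $\{\eta\le\theta\xi\}$ is $p^+(1,\theta)/(1+\theta^2)$. This point lies in the cone, so it is also the projection onto the cone. In both cases $p_{t+1}=p^+$, and \eqref{claim} holds at $t+1$.

By \eqref{claim}, all iterates lie in $K$ and have $\xi_t\ge p_t/(1+\theta^2)\ge D/4$. On their convex hull, $F\ge\mu D/4=2\epsilon$. The run is not successful.
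\end{proof}

\subsection{Proof of Proposition \ref{nonconvex}}\label{app_nonconvex}
\begin{proof}
(1) Let $T\ge2$. The constants in $\mathcal O(\cdot)$ do not depend on $t$, $T$ or the permutations. We have $w_t\le nG_f$ and $r_t\le b_t+\gamma_tnG_f$. Inequality \eqref{bt} does not use convexity of the losses. It shows that $b_t/\gamma_t$, $r_t/\gamma_t$ and $e_t/\gamma_t^2$ are all $\mathcal O(1+\rho^t/\gamma)$. Hence $\sum_te_t$ and $\sum_t\gamma_tr_t$ are $\mathcal O(\gamma^2T+\gamma)=\mathcal O(1)$.

The proofs of Propositions \ref{oneepoch} and \ref{reduction} use convexity of the individual losses only in \eqref{smoothpart}. By convexity and smoothness of $f$ at $\bar x_t$, and by \eqref{bias}, that inequality remains true after adding $\ell r_t\|\bar x_{t+1}-\bar u\|$ to its right side. So \eqref{compare} holds with the extra term $\gamma_t\ell r_t\|\bar x_{t+1}-\bar u\|$.

Let $Z=\max_{t\le T}\|X_t-x_*\|$. Summing the modified inequality with $U=x_*$ gives $Z^2\le\mathcal O(1)+\mathcal O(1)Z$, so $Z=\mathcal O(1)$. Every comparison stack in Appendix \ref{app_red} has mean $x_*$ or $\bar x_s$. Proposition \ref{reduction} therefore holds with $e_t+2Z\gamma_t\ell r_t$ in place of $e_t$. It gives
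\[
E_T=\mathcal O\Big(\frac1{\gamma T}+\gamma+\frac1T\Big)=\mathcal O(T^{-1/2}).
\]
Since $b_T=\mathcal O(\gamma_T/\gamma)=\mathcal O(1/T)$, the claim follows from \eqref{local}.

(2) Let $\mu=1/\sqrt{20T}$, $\chi_1=1$, $\chi_2=-1$, $x_{j,0}=(1,0)$, and
\[
f_{j,i}(\xi,\eta)=\tfrac12\big[\mu\xi-\chi_j(\eta+\arctan\xi\,\arctan\eta)\big],\qquad\phi(\xi,\eta)=\max\{-\xi,0\}.
\]
The gradients and Hessians of the losses are bounded by absolute constants. Also $f=\mu\xi$, and $x_*=0$ is a minimizer with $F_*=0$.

Suppose that an epoch starts at $(\xi,0)$ with $\xi\ge1/2$. The first inner step leads to $(\xi',\chi_j\eta')$ with $\xi'=\xi-\gamma_t\mu/2$ and $\eta'\ge\gamma_t/2$. The second step and exact averaging lead to $(\xi'',0)$, where
\[
\xi''=\xi-\gamma_t\mu+\frac{\gamma_t\arctan\eta'}{2(1+\xi'^2)}.
\]
If $\xi>2$, then $\xi''\ge1$. If $\xi\le2$, then $\arctan\eta'\ge\gamma_t/4$ gives $\xi''\ge\xi-\gamma_t\mu+\gamma_t^2/40\ge\xi-10\mu^2$. The proximal step fixes points whose first coordinate is nonnegative. By induction, the first coordinate after $t\le T$ epochs is at least $1-10\mu^2t\ge1/2$. So the error on the convex hull of the iterates is at least $\mu/2=1/\sqrt{80T}$.
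\end{proof}

\end{document}
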